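# Nash Regret in Multi-Agent RL: When Is the Joint Policy Class Necessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free learning of Nash equilibria in general-sum Markov games where each of $n$ agents chooses among $N$ pure policies. The regret bound of Xiong, Liu, Wang and Yang (2023) charges every agent for $n\log N$, the log-size of the joint policy class. We examine how far this charge can be lowered.

Under their assumptions it cannot be removed: with decoupling coefficient $\widetilde O(d)$, the Nash regret over $K$ episodes can be $\Omega(n\sqrt{dK\,n\log N})$, even for $N=2$. For their bilinear classes, however, it can be exchanged for the logarithm of the number of states. We obtain regret $\widetilde O(ndH^2\sqrt{K\log|\mathcal S|\log(N\mathcal N)})$, where $d$ is the bilinear dimension, $H$ the horizon and $\mathcal N$ a covering number. The dependence on $n$, $K$ and $N$ is optimal up to logarithms, and some dependence on the state space is necessary. The main tool finds an approximate local optimum of the population likelihood, for an arbitrary neighbourhood structure, at the fast rate.

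## 1 Introduction

In multi-agent reinforcement learning (MARL) with many states, each agent $i$ is usually restricted to a class $\Pi_i$ of pure policies. The Markov game (MG) then becomes a normal-form game on $\Pi^{\rm pur}=\prod_i\Pi_i$ with unknown payoffs.

Xiong et al. (2023) solve an optimistic version of this game in each episode. For returns in $[0,1]$, their model-free algorithm MAMEX has Nash regret
$$\widetilde O\big(nH\sqrt K\log(\mathcal N_{\mathcal F}|\Pi^{\rm pur}|)+nd_{\rm MADC}\sqrt K+nd_{\rm MADC}H\big).\tag{1}$$
Here $\mathcal N_{\mathcal F}$ is a covering number of the value class, and $d_{\rm MADC}$ is their multi-agent decoupling coefficient (MADC).

One factor $n$ in (1) is present because regret is summed over agents. A second is hidden in $\log|\Pi^{\rm pur}|$, and it produces the $n^2$ term in their example with log-linear policies. It comes from a union bound over joint policies. Checking a given equilibrium involves only $nN$ deviations, but the equilibrium is selected using the data. This leads to the following question.

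> *Can a Nash equilibrium be learned at the $\sqrt K$ rate without paying for the joint policy class?*

The answer is no if only the MADC is bounded. It is yes for bilinear classes, at the price of the logarithm of the number of states.

The positive answer cannot come from estimating the game. Take $n$ second-step states and two constant policies per agent, and let the profile $a\in\{0,1\}^n$ pay $a_s$ in state $s$. Estimating all payoffs to accuracy $\varepsilon$ means learning the state distribution in total variation, which takes $\Omega(n/\varepsilon^2)$ episodes. Our algorithm finds an equilibrium of any game with these dynamics and policy classes from $\widetilde O(1/\varepsilon^2)$ episodes.

**Our Contributions.**

- We prove a Nash regret bound for multi-agent bilinear classes in which the joint policy class does not appear (Theorem 4.3). For fixed $d$, $H$ and value class, it improves $n^2\sqrt K\log N$ in (1) to $n\sqrt{K\log N\log|\mathcal S|}$. The policy classes are arbitrary.
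- We show that local search on the likelihood can be carried out with $\widetilde O(1/\epsilon)$ samples, although it may involve $1/\epsilon$ adaptive steps (Theorem 4.1).
- We prove three lower bounds (§5). Under the MADC alone, (1) is attained up to logarithms when $d_{\rm MADC}\approx\log|\Pi^{\rm pur}|$. In bilinear classes, one must pay for either the joint class or the state space. Finally, $n\sqrt{K\log N}$ is necessary even in the simplest case.

## 2 Related Work

**MARL with Restricted Policy Classes.** Zhan, Lee and Yang (2022) and Wang, Liu, Bai and Jin (2023) learn coarse correlated equilibria relative to policy classes by mirror descent. They output averages of iterates, which need not be Nash equilibria. For Nash equilibria with arbitrary restricted classes, the model-free bounds we know rely on uniform convergence over joint policies. Uniform approximation is also the standard route in simulation-based games (Areyan Viqueira et al., 2019; Wellman, Tuyls and Greenwald, 2024).

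Our online algorithm borrows the optimistic normal-form game of Xiong et al., the confidence sets of Jin, Liu and Miryoosefi (2021), and the elliptical potential argument of Du et al. (2021). Policy replay comes from Zanette and Wainwright (2022) and Wang et al. (2023).

**Adaptive Data Analysis.** Updating a model until it passes a family of tests is a standard boosting argument (Trevisan, Tulsiani and Vadhan, 2009; Hardt and Rothblum, 2010; Dwork et al., 2021). Suppose the domain is $\mathcal Z$ and each model has $C$ tests. Fresh samples for every update give accuracy $\varepsilon$ at cost $\widetilde O(\log|\mathcal Z|\log C/\varepsilon^4)$. Differential privacy gives $\widetilde O(\sqrt{\log|\mathcal Z|}\log C/\varepsilon^3)$ (Bassily et al., 2016), which corresponds to $K^{2/3}$ regret.

The latter bound is optimal for answering an unknown analyst accurately on both the sample and the population (Lyu and Talwar, 2025). We reach $\varepsilon^{-2}$, with a factor $\log|\mathcal Z|$, because our tests are a known function of the model. Our recursion resembles that of Savitch (1970). Mixing with the current model to control variance follows the idea of Audibert (2007).

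**Hard Fixed-Point Instances.** Our lower bound embeds a path in a Brouwer map, following Hirsch, Papadimitriou and Vavasis (1989) and Rubinstein (2016), and uses a cone as in Lin and Sternfeld (1985). The imitation game follows Babichenko (2016) and Babichenko and Rubinstein (2016). Those works concern computation, queries or communication, whereas one sample in our setting can display an entire payoff table. Random erasures were used against empirical risk minimization by Shalev-Shwartz et al. (2010) and Feldman (2016).

## 3 Models and Preliminaries

### 3.1 Notation

For a measure $P$, we write $P[\varphi]$ for the integral of $\varphi$. The letters $c,c_0,c_1,\dots$ denote positive absolute constants. The notation $\widetilde O$ hides polylogarithmic factors in $n,K,H,d,1/\varepsilon$ and in the quantities $B$ and $\log\Lambda$ defined below.

### 3.2 Markov Games

We use the episodic setting of Xiong et al., with finite state and action spaces. The initial distribution $\rho$ and the rewards $r^{(i)}_h\ge0$ are known, and each agent's return is at most $1$. The transition kernels $\mathbb P_h$ are unknown.

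Agent $i$ has a class $\Pi_i$ of at most $N\ge2$ *pure policies*, each an $H$-step Markov policy. A *product policy* $x$ is a product distribution on $\Pi^{\rm pur}$. It is executed by drawing $\zeta\sim x$ and following $\zeta$ for one episode. Let $V_i(x)$ be agent $i$'s expected return, and let $x_k$ be the product policy deployed in episode $k$. Define
$$\mathrm{Gap}_i(x)=\max_{\upsilon\in\Pi_i}V_i(\upsilon,x_{-i})-V_i(x),\qquad \mathrm{Reg}_{\rm NE}(K)=\sum_{k=1}^K\sum_{i=1}^n\mathrm{Gap}_i(x_k).$$
We call $x$ an *$\varepsilon$-Nash equilibrium* if every gap is at most $\varepsilon$.

### 3.3 Function Approximation

Agent $i$ has a class $\mathcal F^{(i)}=\prod_h\mathcal F^{(i)}_h$ of $[0,1]$-valued functions of the state and joint action, with $f_{H+1}=0$. Each $\mathcal F^{(i)}_h$ has a $1/K$-cover in the supremum norm of size at most $\mathcal N$. For $\pi\in\Pi^{\rm pur}$, put
$$y_h=r_h^{(i)}(s_h,a_h)+\mathbb E_{a\sim\pi_{h+1}(s_{h+1})}f_{h+1}(s_{h+1},a),\qquad \mathcal T_h^{\pi}f_{h+1}=\mathbb E[y_h\mid s_h,a_h].$$
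The Bellman residual is $e_h^{f,\pi}=f_h-\mathcal T^\pi_hf_{h+1}$. With $V_f^\pi=\mathbb E_\pi f_1(s_1,a_1)$, telescoping gives
$$V_f^\pi-V_i(\pi)=\sum_h\mathbb E_\pi[e_h^{f,\pi}].\tag{2}$$

**Assumption 3.1 (Realizability and Completeness).** For every $i$ and $\pi\in\Pi^{\rm pur}$, agent $i$'s $Q$-function under $\pi$ lies in $\mathcal F^{(i)}$, and $\mathcal T^\pi_h\mathcal F^{(i)}_{h+1}\subseteq\mathcal F^{(i)}_h$ for all $h$.

**Definition 3.2 (MADC).** The coefficient $d_{\rm MADC}$ is the least number at least $1$ such that, for all $i$, $\mu>0$ and sequences $f^k\in\mathcal F^{(i)}$, $\pi^k\in\Pi^{\rm pur}$,
$$\sum_{k\le K}\big(V_{f^k}^{\pi^k}-V_i(\pi^k)\big)\le\frac1\mu\sum_{k\le K}\sum_{s<k}\sum_h\mathbb E_{\pi^s}\big[(e_h^{f^k,\pi^k})^2\big]+(\mu+6H)d_{\rm MADC}.$$

**Definition 3.3 (Bilinear Class).** The game is *bilinear of dimension $d$* if there are unknown vectors in $\mathbb R^d$, with $\|X_h(\pi')\|\le1$ and $\|W_h^{(i)}(f,\pi)\|\le B$, such that
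$$\big|\mathbb E_{\pi'}[e_h^{f,\pi}]\big|=\big|\langle W^{(i)}_h(f,\pi),X_h(\pi')\rangle\big|\quad\text{for all } i,h,f\in\mathcal F^{(i)},\ \pi,\pi'\in\Pi^{\rm pur}.$$

This covers the finite-dimensional bilinear classes of Xiong et al., including linear Bellman complete MGs.

**Definition 3.4 (Density Bound).** A number $\Lambda\ge e$ is a *density bound* if a distribution $\nu$ on $\mathcal S$ is known such that $\mathbb P_h(\cdot\mid s,a)\le\Lambda\nu$ for all $h,s,a$.

Taking $\nu$ uniform shows that $\Lambda=\max\{e,|\mathcal S|\}$ is always valid.

## 4 Algorithm and Results

### 4.1 Algorithm

We replace the empirical distribution of the data by a fitted model. The model needs to be accurate only on the statistics that certify its own equilibrium.

**Local Search on the Likelihood.** Let $D_0$ be a known distribution on a finite set $\mathcal Z$. Let $D\le\Lambda_0D_0$ be an unknown distribution, where $\Lambda_0\ge e$, and fix $\epsilon\in(0,1]$. A *model* is a function $p\in\mathcal P=[\epsilon,\Lambda_0]^{\mathcal Z}$, standing for the unnormalized measure $P=pD_0$. Define its loss and the gain of a move by
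$$\mathcal L(p)=D_0[p]-D[\log p],\qquad G(p,q)=\mathcal L(p)-\mathcal L(q).$$
We write $\widehat G$ when $D$ is replaced by a sample average.

A *neighbourhood map* $\mathcal M$ assigns to each model a nonempty set of at most $C\ge2$ models. No regularity is assumed. Put
$$b=\log\frac{\Lambda_0}\epsilon,\quad L=\Big\lceil\log_2\frac{eb}\epsilon\Big\rceil,\quad\theta=\frac1{3L},\quad a_\ell=b\Big(\frac{1+3\theta}2\Big)^{L-\ell}.$$
Let $\mathrm{mix}_p(q)=(1-\theta)q+\theta p$, and let $\mathrm{mix}_p^2$ denote this map applied twice. Define
$$\mathcal M_0=\mathcal M,\qquad \mathcal M_{\ell+1}(p)=\bigcup_{q\in\mathcal M_\ell(p)}\mathcal M_\ell\big(\mathrm{mix}_p^2(q)\big).\tag{3}$$
Thus $\mathcal M_\ell(p)$ contains the endpoints of damped paths of $2^\ell$ moves, and $|\mathcal M_\ell(p)|\le C^{2^\ell}$.

> **Algorithm 1: Local Search by Bisection**
>
> 1. Set $p\equiv1$ and $k=\lceil100(b+2)L^2\log(2LC/\delta)/\epsilon\rceil$.
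> 2. For $\ell=L-1,\dots,0$, draw $k$ fresh samples. If some $q\in\mathcal M_\ell(p)$ has $\widehat G(p,\mathrm{mix}_p(q))\ge a_{\ell+1}/2$, replace $p$ by $\mathrm{mix}^2_p(q)$.
> 3. Return $p$.

At level $\ell$, both the log-number of candidates and the gain to be detected are proportional to $2^\ell$. The same batch size therefore serves every level.

**Policy Replay.** In the MG, let $\mathcal Z$ consist of all trajectories and a symbol $\bot$. Functions of trajectories are set to zero at $\bot$.

The algorithm runs at most $E$ epochs. Epoch $s$ produces a product policy $x^s$ and a duration $T_s\le T$. In epoch $j$, a *replay draw* selects $s<j$ with probability $T_s/(ET)$ and deploys $x^s$ for one episode. With the remaining probability it returns $\bot$ and uses no episode.

Let $D$ be the law of a replay draw, and let $D_0$ be its law when all transitions are replaced by $\nu$. Then $D_0$ is known and $D\le\Lambda^HD_0$. We take $\epsilon=1/(ET)$.

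**Policy Evaluation and Equilibrium Finding.** For a model $p$, call $f\in\mathcal F^{(i)}$ *feasible for $\pi$* if
$$P[(f_h-y_h)^2]-\inf_{g\in\mathcal F_h^{(i)}}P[(g-y_h)^2]\le4c_1\epsilon\quad\text{for all }h.\tag{4}$$
Let $U_{i,p}(\pi)$ be the supremum of $V_f^\pi$ over feasible $f$, or $0$ if there is none. Fix a Nash equilibrium $x_p$ of the normal-form game with payoffs $U_{i,p}$.

The *test list* of $\zeta\in\Pi^{\rm pur}$ consists of the constant $1$ and the functions
$$\varphi=\tfrac14\big[(g-y_h)^2-(g'-y_h)^2\big].\tag{5}$$
Here $i$ and $h$ are arbitrary, $\pi=(\upsilon,\zeta_{-i})$ with $\upsilon\in\Pi_i$, and $g,g',f_{h+1}$ range over the covers. A list has at most $C_0=nNH\mathcal N^3+1$ members, all with values in $[-1,1]$. Let $\mathsf T_p$ be the law of the test list of $\zeta\sim x_p$.

> **Algorithm 2: Self-Consistent Optimistic Play**
>
> For $j=1,\dots,E$:
>
> 1. Using replay draws, apply Lemma 4.2 below to $(\mathsf T_p)$ and obtain a model $p$.
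> 2. Set $x^j=x_p$ and $u_i=\mathbb E_{\zeta\sim x^j}U_{i,p}(\zeta)$.
> 3. Deploy $x^j$ for up to $T$ episodes. Raise an *alarm* and stop as soon as, for some $i$, the running sum of $u_i$ minus agent $i$'s return exceeds $\tau$. Let $T_j$ be the number of episodes played in this step.
> 4. If there was no alarm, commit to $x^j$ for all remaining episodes.
>
> If every epoch ends in an alarm, play arbitrarily afterwards.

The parameters $E,T,\tau$ and the constant $c_1$ are specified in §A.3.

### 4.2 Theoretical Results

**Theorem 4.1 (Local Optima at the Fast Rate).** Algorithm 1 uses $O(bL^3\log(LC/\delta)/\epsilon)$ samples. With probability at least $1-\delta$, its output satisfies $\mathcal L(p)\le\mathcal L(q)+\epsilon$ for every $q\in\mathcal M(p)$.

*Proof.* See §A.1.

Say that $p$ *passes* a test $\varphi:\mathcal Z\to[-1,1]$ if $|P[\varphi]-D[\varphi]|\le\frac18D[\varphi^2]+16\epsilon$.

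**Lemma 4.2 (A Model That Passes Its Own Tests).** Assign to each model $p$ any known distribution $\mathsf T_p$ over lists of at most $C_0$ tests. From $O\big(bL^3\epsilon^{-1}\log\frac{2bC_0}{\epsilon\delta}\big)$ samples one can find $p$ such that, with probability at least $1-2\delta$, a list drawn from $\mathsf T_p$ contains a failed test with probability at most $\epsilon$.

*Proof.* See §A.2.

**Theorem 4.3 (Nash Regret Without the Joint Class).** Suppose Assumption 3.1 holds, the game is bilinear of dimension $d$, and $\Lambda$ is a density bound. Then Algorithm 2 satisfies
$$\mathbb E\sum_{k=1}^K\max_i\mathrm{Gap}_i(x_k)\le\widetilde O\Big(dH^2\sqrt{K\log\Lambda\,\log(N\mathcal N)}\Big).$$
The expected Nash regret is at most $n$ times this quantity.

**Corollary 4.4.** With $K=\widetilde O(d^2H^4\log\Lambda\log(N\mathcal N)/\varepsilon^2)$ episodes, Algorithm 2 commits to an $\varepsilon$-Nash equilibrium with probability at least $1-3/K$.

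*Proof.* See §A.3 for both statements.

For product policies, the Nash, correlated and coarse correlated gaps coincide, so these bounds hold for all three notions. For covers of $d_\pi$-dimensional log-linear policy classes, $\log N=\widetilde O(d_\pi)$. The factor $n^2d_\pi$ in the example of Xiong et al. then becomes $n\sqrt{d_\pi\log\Lambda}$, with larger powers of $d$ and $H$.

## 5 Lower Bounds under MADC and Bilinear Structure

The main lower bound has a scale parameter $\omega$. Different choices give different corollaries.

**Theorem 5.1.** There are constants $c,n_0$ with the following property. Let $n\ge n_0$, $N\ge2$ and $\omega\in(0,1]$, and let $d\le N^{cn}$ and $K\le c\,d\,n\log N/\omega$ be positive integers. There is a family of MGs, differing only in their transitions, such that:

1. $H=2$, $|\Pi_i|=N$ for all $i$, and $\log\log|\mathcal S|=O(n\log N)$.
2. Assumption 3.1 holds with $\mathcal N\le d(K+1)$.
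3. Each game is bilinear of dimension $d$ with $B=2$, and $d_{\rm MADC}\le\max\{1,\omega d\log(eK)\}$.
4. Every algorithm has $\mathbb E\,\mathrm{Reg}_{\rm NE}(K)\ge c\,n\omega K$ on some game in the family.

*Proof.* See §B.1–B.4.

**Corollary 5.2 (The State Space Must Enter).** In bilinear games with $d=1$, the Nash regret can be $\Omega(nK)$ for $K\le c\,n\log N$.

This is the case $\omega=d=1$. It shows that Theorem 4.3 becomes false if its dependence on $\Lambda$ is deleted.

**Corollary 5.3 (The MADC Alone Does Not Remove the Joint Class).** Let $n\ge n_0$, $d_0\ge1$ and $d_0n\log N\le K\le N^{cn}$. Among MGs with $H=2$, $\log\mathcal N=O(\log K)$ and $d_{\rm MADC}\le d_0\log(eK)$ that satisfy Assumption 3.1, the minimax Nash regret is
$$\Omega\Big(n\sqrt{d_0K\log|\Pi^{\rm pur}|}\Big).$$

For $d_0=\log|\Pi^{\rm pur}|$ this is $\Omega(n^2\sqrt K\log N)$, which matches (1) up to logarithms.

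**Proposition 5.4 (Optimality in $n$, $K$ and $N$).** For $K\ge\log N$ and $N\ge4$, the minimax Nash regret is at least $\frac n{16}\sqrt{K\log N}$, even when $d=1$, $H=2$, $\Lambda=e$ and $\mathcal N\le K+1$.

*Proof.* See §B.5 for Corollary 5.3 and Proposition 5.4.

## 6 Conclusion

The joint policy class is a real cost under the MADC alone. In bilinear classes it can be replaced by a single agent's class and $\log|\mathcal S|$, without losing the $\sqrt K$ rate. This helps when there are many agents and the state has a short description or a bounded density.

Several questions remain open. Our hard games have doubly exponentially many states, so the correct dependence on the state space lies between $\log\log|\mathcal S|$ and $\log|\mathcal S|$. We do not know whether Theorem 4.3 extends to all games with small MADC, and we have not optimized its powers of $d$ and $H$. The algorithm is purely statistical: it enumerates exponentially many models and solves a game for each.

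# Appendix

## A Proof of Main Results

### A.1 Proof of Theorem 4.1

Let $p_L\equiv1$, and let $p_\ell$ be the model after level $\ell$. We show by downward induction that
$$G(p_\ell,q)\le a_\ell\quad\text{for all }q\in\mathcal M_\ell(p_\ell).\tag{6}$$
Since $a_0\le eb2^{-L}\le\epsilon$, this proves the theorem.

Let $\varrho\le\Lambda_0$ be the density of $D$ with respect to $D_0$. The inequality $t-\varrho\log t\ge\varrho-\varrho\log\varrho$ gives $\mathcal L(q)\ge1-\log\Lambda_0$ for every model $q$. As $\mathcal L(p_L)=1$, (6) holds for $\ell=L$.

Assume (6) at level $\ell+1$. Write $p=p_{\ell+1}$ and $t=a_{\ell+1}/2$. From $2^L\le2eb/\epsilon$ we get $t\ge2^\ell\epsilon/(2e)$. The set $\mathcal M_\ell(p)$ is determined before the new batch is drawn.

Apply Lemma C.1 with $s=\theta t$. The choice of $k$ gives
$$\frac{\theta ks}{2b+4}\ge\frac{k2^\ell\epsilon}{36eL^2(b+2)}\ge2^\ell\log\frac{2LC}\delta .$$
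A union bound over $2C^{2^\ell}$ events shows that, with probability at least $1-\delta/L$, every $q\in\mathcal M_\ell(p)$ satisfies
$$(1-\theta)\widehat G(p,\mathrm{mix}_p(q))\le G(p,\mathrm{mix}_p^2(q))+\theta t,\tag{7}$$
$$(1-\theta)G(p,q)\le\widehat G(p,\mathrm{mix}_p(q))+\theta t.\tag{8}$$

Suppose the algorithm stays at $p$. By (8), every $q\in\mathcal M_\ell(p)$ has
$$G(p,q)\le\frac{1+\theta}{1-\theta}\,t\le(1+3\theta)t=a_\ell.$$

Suppose instead it moves to $p'=\mathrm{mix}_p^2(q)$. Then (7) gives $G(p,p')\ge(1-2\theta)t$. By (3), every $q'\in\mathcal M_\ell(p')$ belongs to $\mathcal M_{\ell+1}(p)$. Hence
$$G(p',q')=G(p,q')-G(p,p')\le2t-(1-2\theta)t\le a_\ell.$$
A union bound over the $L$ levels completes the proof. ∎

### A.2 Proof of Lemma 4.2

Let $R=\lceil72b^2C_0/(\epsilon^4\delta)\rceil$. For each model $p$, independently draw $R$ lists from $\mathsf T_p$. Let $\mathcal M(p)$ consist of the functions $p(1\pm\varphi/8)$, clipped to $[\epsilon,\Lambda_0]$, for all $\varphi$ in these lists. Run Algorithm 1 with $C=2RC_0$.

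*The output passes its sampled tests.* Consider the pointwise loss $t-\varrho\log t$. Clipping from above does not increase it, because $\varrho\le\Lambda_0$. Clipping from below increases it by at most $\epsilon$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the neighbour with sign $\pm$ has gain at least
$$\pm\tfrac18\big(D[\varphi]-P[\varphi]\big)-\tfrac1{64}D[\varphi^2]-\epsilon .$$
By Theorem 4.1, with probability at least $1-\delta$ all these gains are at most $\epsilon$. Thus the output passes every test in its $R$ lists.

*The sampled lists are representative.* Computing $\mathcal M_L(1)$ through (3) evaluates $\mathcal M$ at no more than $\prod_{\ell<L}(1+C^{2^\ell})\le C^{2^L}$ models. These include every possible output, because the recursive calls in (3) are made at exactly the points where Algorithm 1 can stay or move.

Reveal the lists of each model when this computation first reaches it. If a list from $\mathsf T_p$ fails with probability more than $\epsilon$, then all $R$ fresh lists pass with probability at most $e^{-\epsilon R}$. Using $2^L\le6b/\epsilon$ and $\log z\le\sqrt z$, we have
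$$2^L\log(C/\delta)\le(6b/\epsilon)\sqrt{2RC_0/\delta}\le\epsilon R.$$
So $C^{2^L}e^{-\epsilon R}\le\delta$, and a union bound finishes the proof. ∎

### A.3 Proof of Theorem 4.3 and Corollary 4.4

**Parameters.** Use Lemma 4.2 with $\Lambda_0=\Lambda^H$ and $\delta=K^{-2}$. For all $\epsilon\in[1/K,1]$ it needs at most $\Gamma/\epsilon$ draws, where $\Gamma=\widetilde O(H\log\Lambda\log(N\mathcal N))$ and $\Gamma\ge1$. Set
$$E=\lfloor dH\log_2(1+KB^2)\rfloor+1,\qquad T=\Big\lfloor\frac K{2\Gamma E^2}\Big\rfloor,\qquad\tau=4\sqrt{c_2HT\log(2nK)},$$
where $c_2=1+16c_1$. If $T=0$, the claimed bound is trivial. Otherwise $\epsilon=1/(ET)\ge1/K$, and the epochs use at most $E(\Gamma ET+T)\le K$ episodes.

**Step 1: consequences of passing.** Fix an epoch $j$ and its model $p$. Call $\zeta$ *good* if $p$ passes its test list.

For good $\zeta$, the constant test bounds the mass of $P$ by $18$. Replacing $g,g',f_{h+1}$ by their nearest cover elements changes (5) by $O(\epsilon)$ pointwise. Hence there is an absolute constant $c_1$ such that
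$$|P[\varphi]-D[\varphi]|\le\tfrac18D[\varphi^2]+c_1\epsilon$$
for all $g,g',f_{h+1}$ in the full classes and all $\pi=(\upsilon,\zeta_{-i})$.

By completeness we may take $g'=\mathcal T_h^\pi f_{h+1}$. Then $D[\varphi]=\frac14D[(g-g')^2]$ and $|\varphi|\le|g-g'|$. It follows that
$$4P[\varphi]\ge\tfrac12D[(g-g')^2]-4c_1\epsilon.\tag{9}$$

For the true $Q$-function we have $f_h=g'$, so (9) shows that it is feasible. Therefore
$$U_{i,p}(\upsilon,\zeta_{-i})\ge V_i(\upsilon,\zeta_{-i})\quad\text{for all }i,\upsilon.\tag{10}$$

For any $f$ feasible for $\zeta$, taking $g=f_h$ in (9) and using (4) gives $D[(e_h^{f,\zeta})^2]\le16c_1\epsilon$. Define
$$\Sigma_{j,h}=B^{-2}I+\sum_{s<j}T_s\,\mathbb E_{\zeta'\sim x^s}\big[X_h(\zeta')X_h(\zeta')^\top\big].$$
The replay weights are $T_s\epsilon$, so Jensen's inequality yields $\|W_h^{(i)}(f,\zeta)\|_{\Sigma_{j,h}}^2\le c_2$. By (2) and Cauchy–Schwarz,
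$$U_{i,p}(\zeta)-V_i(\zeta)\le\sqrt{c_2}\sum_h\|X_h(\zeta)\|_{\Sigma_{j,h}^{-1}}.\tag{11}$$

**Step 2: one epoch.** Call the epoch *successful* if both of the following hold:

- The profile $\zeta\sim x^j$ is good with probability at least $1-\epsilon$.
- For all $i$ and $t\le T_j$, the sum of agent $i$'s first $t$ returns in step 3 is within $\tau/4$ of $tV_i(x^j)$.

By Lemma 4.2 and Hoeffding's inequality, all epochs are successful with probability at least $1-3/K$.

In a successful epoch, put
$$\Delta_j=\max_i\big(u_i-V_i(x^j)\big),\qquad A_j=T_j\sum_h\mathbb E_{\zeta\sim x^j}\|X_h(\zeta)\|^2_{\Sigma_{j,h}^{-1}}.$$
Since $x^j$ is an equilibrium for the payoffs $U_{i,p}$, (10) gives $\max_i\mathrm{Gap}_i(x^j)\le\Delta_j+\epsilon$. The running sums are at most $\tau+1$ when step 3 ends. As $\tau\ge4$ and $T_j\epsilon\le1$,
$$T_j\max_i\mathrm{Gap}_i(x^j)\le3\tau.\tag{12}$$

If the epoch ends in an alarm, then (11) and Cauchy–Schwarz give
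$$\tfrac34\tau\le T_j\Delta_j\le\sqrt{c_2HTA_j}+1.$$
By the choice of $\tau$, this forces $A_j\ge1$.

**Step 3: the number of epochs.** For positive semidefinite $Y$ we have $\det(I+Y)\ge1+\operatorname{tr}Y$. Each alarm therefore multiplies $\prod_h\det\Sigma_{j,h}$ by at least $1+A_j\ge2$. The total growth is at most $(1+KB^2)^{dH}<2^E$.

So when all epochs are successful, the algorithm commits. By (12), the committed policy has every gap at most
$$3\tau/T=O\Big(E\sqrt{\Gamma H\log(2nK)/K}\Big).$$
This proves Corollary 4.4.

**Step 4: regret.** Measure the cost of an episode by the largest gap of its policy. If all earlier epochs were successful, (12) bounds the conditional expected cost of the replay in epoch $j$ by
$$\Gamma ET\sum_{s<j}\frac{T_s}{ET}\max_i\mathrm{Gap}_i(x^s)\le3\Gamma E\tau.$$
Step 3 of the algorithm costs at most $3\tau$ per successful epoch. The committed policy costs at most $3K\tau/T\le12\Gamma E^2\tau$. Failures contribute at most $3$ in expectation. The total is
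$$O(\Gamma E^2\tau)=O\Big(E\sqrt{\Gamma HK\log(2nK)}\Big),$$
which is the stated bound. ∎

## B Proof of Lower Bounds

### B.1 A Map with a Hidden Fixed Point

For each $v\in[M]$, create three nodes joined by *fixed edges* $v^1\to v^2\to v^3$. Given a permutation $\sigma$ of $[M]$, let $v^*=\sigma^{-1}(1)$. Add the *hidden edge* $v^3\to\sigma(v)^1$ for every $v\ne v^*$.

The graph consists of a path from the source $o=1^1$ to the sink $(v^*)^3$, together with cycles of length at least three. Each node meets at most one hidden edge. On $\mathbb R^m$ we use the normalized quantities $|x|=\frac1m\sum_j|x_j|$ and $\langle x,y\rangle=\frac1m\sum_jx_jy_j$.

**Lemma B.1.** There are absolute constants $\kappa,L_0>0$ such that the following holds whenever $3M<e^{\kappa^2m/4}$. There are self-maps $F_\sigma$ of $[-1,1]^m$, and a map $\mathrm{top}$ from this cube to the nodes that does not depend on $\sigma$, such that:

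1. $F_\sigma$ is $L_0$-Lipschitz.
2. If $|x-F_\sigma(x)|\le\kappa$, then $\mathrm{top}(x)$ is the sink.
3. $F_\sigma(x)=\Psi(x,\mathsf e)$ for a fixed cube-valued function $\Psi$. Here $\mathsf e$ is the hidden edge at $\mathrm{top}(x)$, or $\varnothing$ if there is none.

*Proof.* We first work with vectors $\lambda$ indexed by nodes. Identify node $u$ with the basis vector $\mathbf e_u$, and each edge with the segment joining its endpoints, parametrized to have length one. Let $\mathcal C$ be the set of points $r\xi$ with $r\in[0,1]$ and $\xi$ on an edge.

*Construction.* Given $\lambda$, let
$$\mu=\min_{\text{edges }\mathsf e}\max\Big\{0,\max_{u\notin\mathsf e}\lambda_u\Big\}.$$
The vector $(\lambda-\mu)_+$ is supported on an edge. Dividing it by its $\ell_1$ norm when that norm exceeds one gives a retraction onto $\mathcal C$. Write the retracted point as $r\xi$.

Let $\beta$ be $2r-\frac12$ clipped to $[0,1]$, and let $\vartheta=(1-16\sum_{u\ne o}r\xi_u)_+$. When $\beta>0$, obtain $\xi'$ by moving $\xi$ the signed distance $r-\frac34$ along the directed edges, stopping at an end of the path. Define
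$$g(\lambda)=\beta\xi'+\vartheta(1-\beta)\mathbf e_o.$$
If $\beta$ and $\vartheta$ are both positive, then $\xi$ is within distance $1/4$ of $o$, and $\xi'$ stays on the first edge. Thus $g$ takes values in $\mathcal C$.

*Lipschitz continuity.* The retraction is $O(1)$-Lipschitz from $\ell_\infty$ to $\ell_1$, because $\mu$ is $1$-Lipschitz and the output has at most two nonzero entries. For points on edges that share a node, the $\ell_1$ distance is within a factor two of the path distance. For other pairs it equals $2$. Since $\beta$ vanishes for $r\le1/4$, the map $g$ is $L_0$-Lipschitz from $\ell_\infty$ to $\ell_1$, with $L_0$ absolute.

*Locality.* Let $u$ be a largest coordinate of $\lambda$. The minimum defining $\mu$ is attained at an edge containing $u$. When $\beta>0$, the point $\xi$ is within distance $1/2$ of $u$ and moves at most $1/2$. So $g(\lambda)$ depends on the graph only through the edges at $u$.

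*Fixed points.* Suppose $g(r\xi)=r\xi$.

- If $\vartheta=0$, then $r=\beta>0$, so $r\in\{1/2,1\}$, and $\xi'=\xi$. For $r=1$ this makes $\xi$ the sink. For $r=1/2$ it makes $\xi$ the source, contradicting $\vartheta=0$.
- If $\vartheta>0$ and $\beta=1$, then $r=1$ and $\xi$ moves forward along the first edge, a contradiction.
- If $\vartheta>0$ and $\beta<1$, then $r=\beta+\vartheta(1-\beta)>\beta$, so $r<1/2$. Either $\beta=0$, or $\xi$ moves back to $o$. In both cases $g(r\xi)$ is a multiple of $\mathbf e_o$. Hence $\vartheta=1$ and $r=1$, a contradiction.

The sink is therefore the only fixed point. Up to relabelling, $g$ restricts to one of finitely many continuous maps on the triangle spanned by $0$ and an edge. By compactness there is an absolute $\delta_0>0$ such that any $\lambda\in\mathcal C$ with $\|g(\lambda)-\lambda\|_1\le\delta_0$ is within $1/4$ of the sink in $\ell_1$.

*Compression.* Put $\kappa=\min\{1/16,\delta_0/(2L_0)\}$. Random signs and Hoeffding's inequality give vectors $w_u\in\{\pm1\}^m$ with $|\langle w_u,w_{u'}\rangle|\le\kappa$ for $u\ne u'$. Define
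$$\lambda(x)_u=\langle x,w_u\rangle,\qquad F_\sigma(x)=\sum_ug(\lambda(x))_u\,w_u.$$
Let $\mathrm{top}(x)$ be the largest coordinate of $\lambda(x)$, with ties broken in a fixed order. Items 1 and 3 follow.

Suppose $|x-F_\sigma(x)|\le\kappa$. Then $\lambda'=g(\lambda(x))$ satisfies $\|\lambda(x)-\lambda'\|_\infty\le2\kappa$, so $\|\lambda'-g(\lambda')\|_1\le\delta_0$. The sink coordinate of $\lambda(x)$ is thus at least $5/8$, and all others are at most $3/8$. This proves item 2. ∎

### B.2 The Imitation Game

Let $Q$ be a large absolute integer. Form two teams of $n'=Q\lfloor n/(2Q)\rfloor\ge n/4$ agents each, and give the remaining agents constant payoffs. Map each agent's $N$ actions onto the sign vectors of length $\ell=\lfloor\log_2N\rfloor$.

Each team then controls $mQ$ signs, where $m=n'\ell/Q=\Theta(n\log N)$. Index them by $(j,q)\in[m]\times[Q]$. Let $x_j$ and $y_j$ be the averages over $q$ of the signs of the first and second team. Put $t_q=-1+(2q-1)/Q$.

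A sign $z$ with index $(j,q)$ scores $z(y_j-t_q)$ in the first team, and $z(F_\sigma(x)_j-t_q)$ in the second. An agent's payoff $u_i$ is $\frac12$ plus one eighth of the average score of its signs.

**Lemma B.2.** There is $c_0>0$ such that, if a product strategy has total gap at most $c_0n$, then $\mathrm{top}(\mathbb Ey)$ is the sink.

*Proof.* The target of a sign, $y_j$ or $F_\sigma(x)_j$, depends only on the other team. Let $\bar t$ be its mean. The sign's regret is
$$|\bar t-t_q|\;\mathbb E\,|z-\operatorname{sgn}(\bar t-t_q)|,$$
where $\operatorname{sgn}0=1$. An agent's gap is one eighth of the average regret of its signs. The regrets therefore sum to at most $32c_0mQ$.

The average over $q$ of $\operatorname{sgn}(\bar t-t_q)$ is within $1/Q$ of $\bar t$. Also, at most one $q$ has $|\bar t-t_q|<1/Q$. With $\bar y=\mathbb Ey$ and $\gamma=3/Q+32c_0Q$, this gives
$$\mathbb E|x-\bar y|\le\gamma,\qquad|\bar y-\mathbb EF_\sigma(x)|\le\gamma.$$
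Hence $|\bar y-F_\sigma(\bar y)|\le(1+L_0)\gamma$. Choose $Q$ and then $c_0$ so that this is at most $\kappa$. ∎

### B.3 The Markov Game

Let $M$ be the largest multiple of $d$ below $\frac14e^{\kappa^2m/4}$. For suitable $c$ and $n_0$, we have $\log M=\Theta(n\log N)$ and $d\le M^{1/4}$.

Split $[M]$ into $d$ equal *groups*, and place each node in the group of its index. For a joint action $a$, let $\alpha(a)$ be the group of $\mathrm{top}(x)$. Each $\Pi_i$ consists of the $N$ policies that always play one fixed action.

The initial state is *active* with probability $\omega$. Otherwise it is an absorbing state with zero reward. Rewards at step 1 are zero.

From the active state, action $a$ leads to a state $(j,O)$ with $j=\alpha(a)$. For each node of group $j$, the record $O$ displays its hidden edge independently with probability $1/2$, and displays $\varnothing$ otherwise. A node with no hidden edge always displays $\varnothing$. We call $O$ a *sample of group $j$*. There are at most $2+d(M+1)^{2M}$ states.

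In state $(j,O)$, action $a$ pays zero if $\alpha(a)\ne j$. Otherwise it pays as in §B.2, with $F_\sigma(x)$ replaced by
$$2\Psi\big(x,O(\mathrm{top}(x))\big)-\Psi(x,\varnothing).$$
This vector lies in $[-3,3]^m$, is a known function of the state and action, and has mean $F_\sigma(x)$. So rewards lie in $[0,1]$, and $V_i(\pi)=\omega u_i(\pi)$.

**Verifying items 2 and 3.** Let $\mathcal F_2^{(i)}=\{r_2^{(i)}\}$ and
$$\mathcal F_1^{(i)}=\big\{t\cdot\mathbf 1[s\text{ is active},\ \alpha(a)=j]:\ t\in[0,1],\ j\in[d]\big\}.$$
The function $\mathcal T_1^\pi r_2^{(i)}$ has this form, with $t=u_i(\pi)$ and $j=\alpha(\pi)$. This proves item 2. A residual depends on the action only through $\alpha$, so the game is bilinear with $X_1(\pi')=\mathbf e_{\alpha(\pi')}$ and $B=2$.

For the MADC, let $\Delta_k\in[-1,1]$ be the residual of $(f^k,\pi^k)$ at the active state and the action $\pi^k$. Let $n_k$ count the indices $s<k$ with $\alpha(\pi^s)=\alpha(\pi^k)$. The $k$th prediction error is $\omega\Delta_k$, and its training error is at least $\omega n_k\Delta_k^2$. For $n_k\ge1$,
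$$\omega\Delta_k\le\frac{\omega n_k\Delta_k^2}\mu+\frac{\mu\omega}{4n_k}.$$
At most $d$ indices have $n_k=0$, and the other values $1/n_k$ sum to at most $d\log(eK)$. This proves item 3.

### B.4 The Sink Cannot Be Located

Let $k_0=\lfloor\frac14\log_4M\rfloor$. For small enough $c$, we have $K\le dk_0/(256\omega)$. We claim that, for uniformly random $\sigma$, no algorithm identifies $v^*$ within $K$ episodes with probability above $5/8$.

We first strengthen the learner. Give it the first $k_0$ samples of every group for free. When it requests a further sample of a group, *open* that group by revealing all its hidden edges. Declare the learner successful if an opened group contains $v^*$.

By Markov's inequality, with probability at least $7/8$ there are at most $8\omega K$ active episodes. On this event there are at most $d/32$ openings.

Each hidden edge has $2k_0$ independent chances to appear in the free samples. Thus every permutation consistent with these samples has the same likelihood, $2^{-2k_0(M-1)}$. The posterior is uniform over consistent permutations, and it remains so after each unsuccessful opening. In particular, $v^*$ is uniform on the set $A$ of indices whose image has not been revealed.

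Put $\mu_0=(M/d)4^{-k_0}\ge\sqrt M$. The hidden edges escape the free samples independently, each with probability $4^{-k_0}$. By Chernoff bounds, with probability at least $7/8$, every group has between $\mu_0/2$ and $2\mu_0$ indices with unrevealed image, and likewise for preimages.

On this event, each opening removes at most $4\mu_0$ indices from $A$. So $|A|\ge d\mu_0/4$ throughout the first $d/32$ openings. Each of those openings succeeds with probability at most $8/d$. A final guess succeeds with probability at most $4/(d\mu_0)\le1/8$. The overall success probability is at most
$$\tfrac18+\tfrac18+\tfrac14+\tfrac18=\tfrac58.$$

By Lemma B.2, a deployed policy with total gap at most $c_0n\omega$ identifies $v^*$. Each episode therefore has expected total gap at least $\frac38c_0n\omega$. Summing over episodes proves Theorem 5.1. ∎

### B.5 Proof of Corollary 5.3 and Proposition 5.4

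For Corollary 5.3, we may assume $c\le1$. Take
$$d=\Big\lceil\sqrt{d_0K/(c\,n\log N)}\Big\rceil,\qquad\omega=d_0/d.$$
Then $\omega\le1$ and $K\le c\,d\,n\log N/\omega$. For large $n_0$, we also have $d\le K\le N^{cn}$. Theorem 5.1 gives regret at least $cnKd_0/d=\Omega(n\sqrt{d_0Kn\log N})$.

For Proposition 5.4, let the second state be $z\in\{0,1\}^N$, drawn independently of the actions. Its coordinates are independent fair bits, except that one uniformly chosen coordinate has mean $\frac12+\gamma$, where $\gamma=\frac14\sqrt{\log N/K}$.

Agent $i$ uses constant policies and receives $z_{a_i}$. Let $\mathcal F^{(i)}_1$ be the constants and $\mathcal F_2^{(i)}=\{r_2^{(i)}\}$. Then $d=1$, and the density relative to the uniform law is at most $2$.

By Fano's inequality, in any episode an agent picks the biased coordinate with probability at most $(4K\gamma^2+\log2)/\log N\le3/4$. The regret is therefore at least $nK\gamma/4$. ∎

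## C Technical Tools

**Lemma C.1.** Fix $p,q\in\mathcal P$, $\theta\in(0,1/2]$ and $s>0$. Let $\widehat G$ be computed from $k$ independent samples. Each of the inequalities
$$(1-\theta)\widehat G(p,q)\le G(p,\mathrm{mix}_p(q))+s,\qquad(1-\theta)G(p,q)\le\widehat G(p,\mathrm{mix}_p(q))+s$$
fails with probability at most $\exp(-\theta ks/(2b+4))$.

*Proof.* Put
$$u=\log(q/p),\qquad Y=(1-\theta)u,\qquad Z=\log\big((1-\theta)e^u+\theta\big),\qquad\eta=\frac\theta{2b+4}.$$
Then $|Y|,|Z|\le|u|\le b$. In each inequality the terms involving $D_0$ cancel. It therefore suffices to compare averages of $Y$ with averages of $Z$.

As a function of $u$, the difference $Z-Y$ has value and derivative zero at $0$. Its second derivative is at least $\theta(1-\theta)e^{-|u|}$. Hence
$$Z-Y\ge\theta(1-\theta)\big(e^{-|u|}-1+|u|\big)\ge\frac{\theta(1-\theta)u^2}{2+|u|}\ge\eta u^2.$$
Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
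$$D[e^{\eta Y}]\le e^{\eta D[Z]},\qquad D[e^{-\eta Z}]\le e^{-\eta D[Y]}.$$
Markov's inequality, applied to the products over the $k$ samples, gives both claims. ∎
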